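# Classifying special interest groups in web graphs by crawling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how much of a web graph must be read to find the special interest group of one page. The graph has $n$ vertices and grows by preferential attachment, with at least two links per new vertex and a power law exponent strictly between 2 and 3. Each vertex has one of $k$ hidden colours. The colours bias the links through a known positive, nonsingular matrix, balanced so that degrees grow at the same rate in every colour. The ages of the vertices are hidden. A crawler knows one founder of each colour, and can follow links, ask for degrees, and read back-links in order of decreasing degree.

We give a crawler which uses $\exp(O(\sqrt{\log n}))$ queries and finds, with vanishing error, the posterior distribution of the colour of a random vertex given the entire graph and all the ages. If the reported degrees carry a random relative error of size $n^{-o(1)}$, we prove that $\exp(c\sqrt{\log n})$ queries give any crawler only vanishing information about this colour, for an explicit $c>0$. For two symmetric groups the constants in the two bounds agree.

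## 1 Introduction

### 1.1 Definition of the problem

Each vertex of a web graph belongs to a special interest group, which we call its colour. The only trace a colour leaves is a bias in the choice of links. Cooper [5] posed the problem of recovering the colours from the directed graph, with the ages of the vertices withheld. In his model a secret society links only to itself, so its degrees grow faster than the others. His algorithm starts from this difference and works through the vertices in order of decreasing degree.

We ask two further questions. What can be done when the groups are camouflaged, so that all degrees grow at the same rate? And how much of the graph has to be read to classify one page? We answer both for power law exponents between 2 and 3, a range which contains the in-degree exponent 2.1 measured in [4]. The amount to be read is $\exp(\Theta(\sqrt{\log n}))$, and a crawl of this size does asymptotically as well as any computation on the whole graph.

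Earlier work on related growth models takes the whole graph as input. Hajek and Sankagiri [12] derive a message passing algorithm under an independence assumption, with the ages known. Wang and Wang [18] classify hubs without the ages, provided the degree profiles of their neighbours differ between groups. Camouflage removes such differences. Sublinear clustering oracles such as [10] need sparse cuts and about $\sqrt n$ queries or more. The local searches of [3, 9] find the oldest vertex quickly, but we need more than one path to it, because information about colour decays along a path.

In the two-group stochastic block model, belief propagation started from rough labels is optimal [16, 19]. The proof compares it with an observer who is told the colours on a distant boundary, and we make the same comparison. For four or more groups in the block model, such an observer can do strictly better than belief propagation with weak side information [11]. Here growth closes the gap for any number of groups.

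**The graph.** Fix integers $k,m\ge2$ and a real number $\alpha$ with $0<\alpha<m$. Fix a $k\times k$ stochastic matrix $P$ and a probability vector $p$ such that
$$P(a,c)>0\ \text{ for all }a,c,\qquad \det P\ne0,\qquad pP=p. \tag{1}$$
The last condition is the camouflage: each group receives links in proportion to its size.

The graph $G(k)$ consists of isolated *founders* $1,\dots,k$, where founder $c$ has colour $c$. At step $t>k$ we add vertex $t$, with a colour $\sigma_t$ drawn from $p$. We call $t$ its *date*. It sends out edges $e=(t,1),\dots,(t,m)$ in turn. Edge $e$ first chooses a colour $h_e$ from $P(\sigma_t,\cdot)$, independently of the other edges. It then chooses an older vertex of that colour, with probability proportional to $\alpha$ plus the current in-degree. This two-stage rule follows [5], except that we allow the offset $\alpha$ and update degrees after each edge.

Write $d(u,T)$ for the in-degree of $u$ in $G(T)$, and $d(u)=d(u,n)$. In every colour the in-degree grows like $(T/u)^\eta$, where
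$$\eta=\frac m{m+\alpha}\in(1/2,1).$$
The corresponding power law exponent is $1+1/\eta\in(2,3)$.

**The crawler.** All vertices of $G(n)$ except the founders are renamed by a random permutation. Vertex $u$ has the *score*
$$\mathrm{sc}(u)=(1+d(u))(1+\delta U_u),$$
where the $U_u$ are independent and uniform on $[0,1]$, and $0\le\delta=\delta(n)\to0$. The back-links (in-edges) of each vertex are listed in decreasing order of the scores of their tails.

A *crawler* is an adaptive randomized algorithm which knows $n$ and the parameters. In one query it may ask, for any name $u$, for

- the score of $u$, or
- the head of the $j$-th edge out of $u$, or
- the tail of the next unread back-link of $u$.

Let $P^*(c,a)=p_aP(a,c)/p_c$ and $K=P^*P$. The matrix $K$ is stochastic, and is self-adjoint and positive definite on $L^2(p)$. Let $\theta_-$ be the square root of its least eigenvalue. Let $\theta_+$ be Birkhoff's contraction coefficient [17],
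$$\theta_+=\frac{1-\sqrt\phi}{1+\sqrt\phi},\qquad \phi=\min_{a,a',c,c'}\frac{P(a,c)P(a',c')}{P(a,c')P(a',c)}.$$
Both numbers lie in $(0,1)$. Put
$$L(\theta)=\sqrt{\frac{8\eta(1-\eta)}{2\eta-1}\,\log\frac1\theta\,\log n}.$$

Let $v$ be a uniformly random vertex. Let $\pi_v$ be the conditional distribution of $\sigma_v$ given all of $G(n)$, *including the dates*. No method of classification can improve on $\pi_v$.

**Theorem 1.** *Assume $k,m\ge2$, $0<\alpha<m$ and (1). Fix $\epsilon\in(0,1)$.*

*(i) There is a constant $J$ such that **whp** algorithm CRAWL-I correctly classifies all vertices of in-degree at least $\log^Jn$, using at most $e^{(1+\epsilon)L(\theta_-)}$ queries for each.*

*(ii) Algorithm CRAWL-II, started at $v$, **whp** uses at most $e^{(1+\epsilon)L(\theta_-)}$ queries. It returns a probability vector $\hat\pi_v$ with $\mathbf E\|\hat\pi_v-\pi_v\|^2\to0$. Moreover $\liminf\mathbf E\|\pi_v-p\|^2>0$.*

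*(iii) Suppose also that $\delta\ge n^{-o(1)}$. For any crawler which is given $v$ and makes at most $e^{(1-\epsilon)L(\theta_+)}$ queries, the conditional distribution $\tilde\pi_v$ of $\sigma_v$ given all it has seen satisfies $\mathbf E\|\tilde\pi_v-p\|^2\to0$.*

Suppose there are two equal groups, and each link stays within its group with probability $(1+\theta)/2$, where $0<\theta<1$. Then $\theta_-=\theta_+=\theta$. Thus, for $\delta$ as in (iii), a crawler passes from learning nothing to learning all that the graph can tell at $\exp((1+o(1))L(\theta))$ queries. For general $P$ the theorem determines the exponent up to a constant factor.

The number of arithmetic operations obeys the same bounds as the number of queries. Parts (i) and (ii) allow $\delta=0$. So, given the undated graph and its founders, we can classify every vertex in total time $n^{1+o(1)}$, with an asymptotically optimal expected proportion of errors. This holds however weak the fixed bias is.

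In (iii) one may take $\delta=\exp(-(\log n)^{3/4})$. The scores then determine exactly all degrees up to a level far above the query budget. Part (iii) is not explained by distances, which for these exponents are of order $\log\log n$ in the uncoloured model [6]. The theorem does not cover the parameters of [5], where $\alpha=m$ and $P$ is unbalanced and has a zero entry.

We write **whp** for "with probability $1-o(1)$ as $n\to\infty$". Norms are Euclidean unless stated otherwise. The positive constants $C,c_1$ may change from line to line.

## 2 Algorithm CRAWL-I

This algorithm classifies one vertex of high degree. It links the vertex to the founders through a sequence of ever larger hubs, and corrects errors at regular intervals along the way. Joining hubs through common in-neighbours is a device from [6]. Taking a decision once per block of levels is a device from [15].

The *apparent date* of $u$ is $z(u)=n\cdot\mathrm{sc}(u)^{-1/\eta}$. Let $x_*$ be the least power of two which is at least $\log n$. For a power of two $x\ge x_*$ let $V(x)=\{u:x<z(u)\le2x\}$. By convention $V(1)$ is the set of founders. Put
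$$\chi=\frac{1-\eta}{2\eta-1},\qquad J_0=\frac7{2\eta-1},\qquad J=2J_0+26,\qquad D=\lceil\log^Jn\rceil .$$
A *hub* is a vertex of in-degree at least $D$.

Let $y(x,x')$ be the least power of two which is at least $x(x/x')^\chi\log^{J_0}n$. An *$(x,x')$-bridge from $u$* is a vertex of $V(y(x,x'))$ whose first edge goes to $u$ and whose second edge goes to $V(x')$. The head of the second edge is the *end* of the bridge.

The eigenvalues of $K^r$ are at least $\theta_-^{2r}$. Hence distinct rows of $K^r$ differ by at least $c_0\theta_-^{2r}$ in the maximum norm, where $c_0\in(0,1]$ depends only on $p$. "Nearest row" always refers to this norm. For a large constant $\ell$ and a small constant $\epsilon'>0$, set
$$\Delta=c_0\theta_-^{2\ell},\qquad B=\Big\lceil\frac8{\Delta^2}\log\frac{16k}\Delta\Big\rceil,\qquad b=\frac{\log B}\ell,$$
$$\kappa=\frac b{\chi\eta},\qquad I=\Big\lceil(1+\epsilon')\sqrt{\frac{2\log n}\kappa}\Big\rceil .$$
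Note that $b\to4\log(1/\theta_-)$ as $\ell\to\infty$.

**begin-algorithm-CRAWL-I** (input: a hub $u$)

**A1** If $z(u)\le2x_*$ let $x_0=x_*$. Otherwise define $x_0$ by $u\in V(x_0)$. While $x_i>x_*$, let $g_i$ be the largest power of two not exceeding
$$\min\{e^{\kappa(I-i)},\ (n/x_i)^{1/(2\chi)}\},$$
and let $x_{i+1}=\max\{x_i/g_i,x_*\}$. Let $I'$ be the index at which $x_*$ is reached.

**A2** To compute COLOUR$(w,I')$, find the number $N_c$ of $(x_*,1)$-bridges from $w$ ending at founder $c$. Normalize $(N_cp_c/\mathrm{sc}(c))_c$ to a probability vector, and return the index of the nearest row of $K$.

**A3** To compute COLOUR$(w,i)$ for $i<I'$, let $r=\min\{\ell,I'-i\}$. Take $B$ independent walks of $r$ steps from $w$. A step from level $j$ to level $j+1$ lists the $(x_j,x_{j+1})$-bridges from the current vertex, and moves to the end of a uniformly random one. Call COLOUR$(\cdot,i+r)$ at the end of each walk, with fresh randomness. Return the index of the row of $K^r$ nearest to the empirical distribution of the $B$ answers.

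**A4** Run COLOUR$(u,0)$ independently $\lceil\log^2n\rceil$ times, and output the most frequent answer.

**end-algorithm-CRAWL-I**

If a required bridge does not exist, the output is arbitrary.

### Analysis of Algorithm CRAWL-I

We need only one property of the graph. It is proved in the Appendix.

**Lemma 1.** ***Whp** the following holds, with uniform error terms. Let $x\ge x_*$ and $x'$ be powers of two, with $x'=1$ or $x_*\le x'\le x$. Suppose $y=y(x,x')\le n/\log^{12}n$, and let $u$ be any vertex with $z(u)\le2x$.*

*(i) At most $(y/z(u))^\eta\log^3n$ back-links of $u$ have tails of apparent date at most $2y$.*

*(ii) Let $N_c$ be the number of $(x,x')$-bridges from $u$ whose end has colour $c$. If $x'>1$, then $\sum_aN_a>0$ and $N_c/\sum_aN_a=K(\sigma_u,c)+o(1)$. If $x'=1$, the same holds after each $N_c$ is multiplied by $p_c/\mathrm{sc}(c)$.*

Fix a graph and scores with these properties. The remaining probabilities in this section refer to the choices of the crawler.

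**Step A1.** As $u$ is a hub, $n/x_i\ge\log^Jn$. Therefore
$$y(x_i,x_{i+1})\le2n(n/x_i)^{-1/2}\log^{J_0}n\le n/\log^{12}n,$$
and Lemma 1 applies at every level.

We claim that $I'\le I$. Suppose not. Whenever the second term of the minimum is the smaller, $\log(n/x_i)$ grows by a factor of at least $1+1/(3\chi)$. This can happen only $O(\log\log n)$ times. At every other index $\log g_i\ge\kappa(I-i)-1$. Thus
$$\log(x_0/x_I)\ge\kappa I^2/2-O(I\log\log n)>\log n,$$
which is impossible.

**Step A2.** By Lemma 1 this step is correct, and takes $\log^{O(1)}n$ queries.

**Step A3.** We show by backward induction on $i$ that each call is wrong with probability at most $\Delta/8$. By Lemma 1(ii), the colour at the end of a walk from $w$ has distribution $K^r(\sigma_w,\cdot)+o(1)$. So the $B$ answers are independent, and their common distribution is within $\Delta/8+o(1)$ of this row. By Hoeffding's inequality their empirical distribution is within a further $\Delta/4$, except with probability $2ke^{-B\Delta^2/8}\le\Delta/8$. The rows are at least $\Delta$ apart, so the nearest row is then the right one.

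**Step A4.** The output is wrong with probability at most $n^{-2}$. Hence **whp** all hubs are classified correctly.

It remains to count queries. The bridges from a vertex are found by reading its list until the apparent date exceeds $2y$. By Lemma 1(i), a step from level $i$ costs at most
$$g_i^{\chi\eta}\log^{O(1)}n\le e^{b(I-i)}\log^{O(1)}n$$
queries. One run of COLOUR$(u,0)$ makes at most $Be^{bi}$ visits to level $i$. The total cost is therefore at most $e^{bI}\log^{O(1)}n$, and
$$bI=(1+\epsilon')\sqrt{2b\chi\eta\log n}+O(1).$$
Taking $\ell$ large and $\epsilon'$ small proves Theorem 1(i). □

## 3 Algorithm CRAWL-II

The second algorithm passes from the hubs to an ordinary vertex. We show that the colours of the nearby hubs contain all the information which the graph has about it. Let $\rho=\lceil\log^2D\rceil$.

**begin-algorithm-CRAWL-II** (input: a vertex $v$)

**B1** Search breadth first from $v$ to distance $\rho$, following edges in both directions, without expanding hubs. Recognize a hub by reading up to $D$ of its back-links.

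**B2** Classify each hub found by CRAWL-I, with $\epsilon/2$ in place of $\epsilon$.

**B3** If the search found a cycle, return $p$. Otherwise model the colours on the search tree as a Markov chain. It starts from $p$ at $v$, and has transition matrix $P$ along an edge and $P^*$ against it. Use belief propagation to return the distribution at $v$ given the colours from B2.

**end-algorithm-CRAWL-II**

Step B1 takes $\exp(O((\log\log n)^3))$ queries. So the query bound of Theorem 1(ii) follows from part (i).

### Analysis of Algorithm CRAWL-II

We use a coloured version of the Pólya point tree of [2]. Each node has a real date $x\in(0,n]$, a weight $\xi$, a colour $c$, and $m$ slots for out-edges. The root has a uniform date, a Gamma$(\alpha)$ weight, and a colour drawn from $p$. A node has two kinds of children, and all choices below are independent.

- Its *in-children* have dates forming a Poisson process on $(x,n]$ of intensity $\eta\xi x^{-\eta}y^{\eta-1}dy$. Each has a Gamma$(\alpha)$ weight and a colour drawn from $P^*(c,\cdot)$. It uses a uniformly random one of its slots for the edge to its parent.
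- Each free slot of the node leads to an *out-child*. Its date has density $(1-\eta)z^{-\eta}x^{\eta-1}$ on $(0,x)$. It has a Gamma$(\alpha+1)$ weight and a colour drawn from $P(c,\cdot)$.

Given the uncoloured tree, the colours form the Markov chain of B3. A node is a hub if at least $D$ edges point to it.

The *in-tree* of a node consists of the node and the descendants reached through in-children only. Suppose the node has date $x$, and let $Z_j$ be the sum of $(x/y)^\eta$ over the dates $y$ at distance $j$ in its in-tree. Integrating the intensities gives
$$\mathbf EZ_j\le\frac{((\alpha+1)\log(n/x))^j}{j!}. \tag{2}$$
In particular, in-trees are almost surely finite.

We state the link between graph and tree in a form which also serves Section 4. Let $s=\lceil n^\gamma\rceil$, where $0<\gamma<1$ is fixed, and call $G(s)$ the *core*. The Appendix gives each $u\le s$ a random share $\psi_u(s)$, and the shares of each colour sum to one.

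A *dated crawler* refers to vertices by their dates. It knows the core, with its colours and shares. It has two queries:

- OUT$(t,j)$ returns the head of an edge $(t,j)$ which it does not yet know.
- NEXT$(u)$, in the manner of [8], returns the oldest edge $(t,j)$ into $u$ which it does not yet know, or reports that there is none.

A dated crawler can also be run on a forest, as follows. An out-child of date at most $s$ and colour $c$ is replaced by a *core node*. This is a vertex $u\le s$ of colour $c$, chosen with probability $\psi_u(s)$. It has no slots, and has in-children on $(s,n]$ with intensity $mp_c\psi_u(s)(s/y)^{1-\eta}dy$. Every other node is identified by its date rounded up.

When the crawler mentions a number $t$ which it has not met, we start an independent tree. Its root has a date uniform on $(t-1,t]$, or is the core node $t$ if $t\le s$. The run stops with a *clash* if an answer produces a new node whose number has already been met.

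**Lemma 2.** *There is a constant $b_0>0$ with the following property. For any dated crawler making at most $s^{b_0}$ queries, the runs on $G(n)$ and on the forest can be coupled, with the same core, so that **whp** there is no clash, and the answers and the colours of all vertices met agree.*

This is proved in the Appendix. The next two lemmas concern the tree without a core.

Define the *risk* of an observation as $\sum_c\mathbf E\operatorname{Var}(1\{\sigma_v=c\}\mid\text{observation})$. In the tree, $v$ is the root and the uncoloured tree is always observed. The *generation* of a node is the number of out-children on the path from the root to it, counting the node itself. Let $M_r^+$ be the risk when the colours of all out-children of generation $r+1$ are observed. Let $M^-(D)$ be the risk when the colours of all hubs within distance $\rho$ are observed.

**Lemma 3.** *For every $\epsilon_1\in(0,1)$ there is an $r$ such that $\limsup_{D\to\infty}M^-(D)\le M_r^++\epsilon_1$. Also $\limsup_{D\to\infty}M^-(D)<1-\|p\|^2$.*

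The idea is to give the weaker observer a tree which has grown for $\lambda$ times as long, and then to reduce $\lambda$ to 1 in small steps. This adapts the sliding method of [1], and is related to threshold saturation in [13].

**Proof.** Scale the dates to lie in $(0,1]$. All constants below are independent of $D$ and of the index $j$.

*Two observers.* For an out-child $w$, let $O_0^+(w)$ be its colour. Let $O_0^-(w)$ be the colours of the hubs in its subtree within distance $2\lceil4\log_2D\rceil$ of it. Let $O_{j+1}^\pm(w)$ consist of all the $O_j^\pm(w')$, where $w'$ runs over the out-children of the nodes in the in-tree of $w$. In the minus case include $O_0^-(w)$ as well.

*Votes.* Fix $f>0$ less than one eighth of the separation of the rows of $K$. Take it so small that all matrices within $f$ of $K$, entry by entry, have least singular value bounded away from zero.

We claim there is a constant $x_\dagger\in(0,1/2]$ such that, for large $D$, an out-child of any given colour and date $x\le x_\dagger$ can be classified from $O_0^-$ with error at most $f$. We prove by induction on $i$ that hubs within distance $2i$ suffice when $x\le\min\{x_\dagger,2^iD^{-4}\}$. For $i=0$ the node is itself a hub with probability $1-o(1)$.

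For the induction step, consider the in-children whose first free slot leads to a date at most $x/2$. Given $\xi$, their number is Poisson with mean
$$\int_x^1\eta\xi x^{-\eta}y^{\eta-1}\Big(\frac x{2y}\Big)^{1-\eta}dy\ge c_1\xi x^{1-2\eta}.$$
The out-children so reached have independent colours with distribution $K(\sigma_w,\cdot)$. Classify a sufficiently large constant number of them by induction, and choose the row of $K$ nearest to the empirical distribution of the results. This fails with probability at most $f/2$. If $x_\dagger$ is small, there are too few of them with probability at most $f/2$. This proves the claim.

A *voter* for a node $w$ is an in-child of date greater than $1/2$ whose first free slot leads to a date at most $x_\dagger$. Its *vote* is the classification of that out-child. Given $\sigma_w$ and the dates involved, the votes are independent, with distributions within $f$ of $K(\sigma_w,\cdot)$.

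Let $F$ be a function on the colours with $\max F-\min F=1$. If the prior $\pi$ of $\sigma_w$ is bounded below, one vote $Y$ reduces the variance of $F(\sigma_w)$ by a constant. Indeed, let $T$ be the transition matrix of the vote, and let $\bar F$ be the mean of $F$ under $\pi$. Then
$$\operatorname{Var}(\mathbf E[F\mid Y])\ge\sum_a\Big(\sum_c\pi_c(F(c)-\bar F)T(c,a)\Big)^2\ge c_1. \tag{3}$$
The root has a voter with positive probability. This proves the second assertion of the lemma.

*Comparing observations.* For an observation $Y$ of a colour $\sigma$ with prior $\pi$, write $R_Y(\pi,F)=\mathbf E\operatorname{Var}(F(\sigma)\mid Y)$. Say that $Y$ *dominates* $Y'$ if $R_Y\le R_{Y'}$ for all priors and all functions. This is the less noisy order [14]. We need two elementary facts.

First, domination is preserved when a conditionally independent observation is added to both sides, since we may condition on that observation first. Second, suppose $Y$ observes a colour $\sigma'$ obtained from $\sigma$ through a transition matrix $T$. Then
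$$\mathbf E\operatorname{Var}(F(\sigma)\mid Y)=\mathbf E\operatorname{Var}(F(\sigma)\mid\sigma')+R_Y(\pi T,F'), \tag{4}$$
where $F'(\sigma')=\mathbf E[F(\sigma)\mid\sigma']$. So domination is preserved across an edge. Together these facts carry domination from the leaves of a finite tree to its root.

Let $R_j^\pm(x)$ denote $R_Y(\pi,F)$ for $Y=O_j^\pm(w)$, where $w$ is an out-child of date $x$. Statements about $R_j^\pm$ are to hold for all $F$ with $\max F-\min F=1$ and all $\pi$ with $\min\pi\ge\min P$. Put $\nu=\eta(\alpha+1)$. For $j\ge1$,
$$R_j^+(x)\ge c_1x^\nu,\qquad R_j^-(x)\le Cx^\nu. \tag{5}$$

For the first bound, $w$ has no in-children with probability $\mathbf Ee^{-\xi(x^{-\eta}-1)}=x^\nu$. Its colour is then observed only through $m$ edges, so every posterior probability is at least $(\min P)^{m+1}$.

For the second bound we may assume $x\le1/2$. Given $\xi$, the number $N$ of voters is Poisson with mean at least $c_1\xi x^{-\eta}$. The nearest row rule errs with probability at most $Ce^{-c_1N}$. Averaging gives at most $C(1+c_1x^{-\eta})^{-(\alpha+1)}\le Cx^\nu$.

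*Sliding.* For $\lambda\ge1$ let $S(j,\lambda)$ be the statement
$$\int_0^xR_j^-(z/\lambda)z^{-\eta}dz\le\int_0^xR_j^+(z)z^{-\eta}dz\qquad\text{for all }x\le1 .$$
By (5), $S(1,\lambda_1)$ holds for some constant $\lambda_1$. Every vector $\pi P$ has entries at least $\min P$. Hence, by (4), $S(j,\lambda)$ implies that $O_j^-$ seen through a slot of a node of date $x/\lambda$ dominates $O_j^+$ seen through a slot of a node of date $x$.

Suppose $S(j,\lambda)$ holds with $\lambda>1+\epsilon_1$. Take an out-child $w$ of date $z/\lambda$, where $z\le1$. Keep the part of its in-tree with dates at most $1/\lambda$, and multiply these dates by $\lambda$. The result is distributed as the in-tree of an out-child of date $z$, and we use it for the plus observer. Conditional on the in-tree, the minus observation dominates the plus observation at every free slot of this part. It therefore dominates at $w$.

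There is also a strict gain. Consider the event that $w$ has no in-child of date at most $1/\lambda$, but has a voter of later date. Its probability is at least
$$\mathbf E\big[e^{-\xi(z^{-\eta}-1)}(1-e^{-c_2\xi z^{-\eta}})\big]=z^\nu\big(1-(1+c_2)^{-(\alpha+1)}\big),$$
where $c_2>0$ depends on $\epsilon_1$. On this event the minus observation dominates the plus observation together with one vote. The plus posterior is bounded below, as in the proof of (5), so (3) applies. Thus
$$R_{j+1}^-(z/\lambda)\le R_{j+1}^+(z)-c_3z^\nu\qquad(z\le1),$$
where $c_3>0$ depends on $\epsilon_1$ but not on $\lambda$.

For $0<\beta\le\epsilon_1$, a change of variable and (5) give
$$\int_0^xR_{j+1}^-\Big(\frac{(1+\beta)z}\lambda\Big)z^{-\eta}dz\le\int_0^xR_{j+1}^-(z/\lambda)z^{-\eta}dz+C\beta x^{\nu+1-\eta}.$$
For a small constant $\beta$, the gain $c_3z^\nu$ absorbs the last term. Hence $S(j+1,\lambda/(1+\beta))$ holds. After a number of steps independent of $D$, we obtain $S(r,\lambda)$ with $1\le\lambda\le1+\epsilon_1$.

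Finally apply the same coupling to the in-tree of the root, observing $O_r^\pm$ at the out-children of generation 1. The minus risk at date $x/\lambda$ is at most the plus risk at date $x$. The date of the root is uniform and risks are at most 1. So the average minus risk is at most $M_r^++\epsilon_1$. With probability tending to 1 as $D\to\infty$, all hubs used lie within distance $\rho$ of the root. □

**Lemma 4.** *For each fixed $r$, the risk of observing $G(n)$ with its dates is at least $M_r^+-o(1)$.*

**Proof.** Explore from $v$ the set $U$ of vertices corresponding to the nodes of generation at most $r$. By Lemma 2, **whp** the edges meeting $U$, and the colours of their ends, are as in the tree. Outside an event of arbitrarily small probability, $U$ meets at most $C$ edges and has no date below $n/C$. Reveal all colours outside $U$, which can only lower the risk.

The probability of a dated graph $G$ with colouring $\sigma$ is
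$$C(G)\prod_{t>k}p_{\sigma_t}\prod_{e:t\to u}\frac{P(\sigma_t,\sigma_u)}{W_e(\sigma)}.$$
Here $C(G)$ does not depend on $\sigma$, and $W_e(\sigma)$ is the sum of $\alpha$ plus in-degree over the vertices of colour $\sigma_u$ available to $e$.

Replace the true colouring by any $\sigma'$ which differs from it only on $U$. The sum for colour $c$ at edge $e$ changes by a bounded amount $\Delta_c(e)$, and $\sum_c\Delta_c(e)=0$. These changes vanish before time $n/C$, and are piecewise constant with boundedly many pieces.

For the boundedly many edges with head $u\in U$, the law of large numbers gives $W_e(\sigma')=(1+o(1))(m+\alpha)p_{\sigma'_u}t_e$, where $t_e$ is the tail. Summing over all other edges,
$$\sum_e\log\frac{W_e(\sigma')}{W_e(\sigma)}=\sum_e\frac{\Delta_{h_e}(e)}{(m+\alpha)p_{h_e}t_e}+o(1)=o(1).$$
The last step uses $\sum_c\Delta_c=0$, and the fact that **whp**, uniformly in $t\le n$, there are $mp_ct+o(n)$ edges up to time $t$ with $h_e=c$.

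So the conditional distribution of the colours on $U$ is proportional to
$$(1+o(1))\prod_{u\in U}p_{\sigma'_u}\prod_{t\to u\text{ meeting }U}\frac{P(\sigma'_t,\sigma'_u)}{p_{\sigma'_u}}.$$
Apart from the factor $1+o(1)$, this is the conditional distribution in the tree which defines $M_r^+$. □

**Proof of Theorem 1(ii).** Apply Lemma 2 to B1, with $s=\lceil\sqrt n\rceil$. In the tree, **whp** none of the $\exp(O((\log\log n)^3))$ edges followed reduces the date by a factor greater than $e^{\sqrt{\log n}}$. So all dates met are $n^{1-o(1)}$, and the core is not reached.

The colours found in B2 are correct **whp**. Hubs lying behind other hubs are irrelevant, by the Markov property. Thus $\hat\pi_v$, as an estimate of the indicator vector of $\sigma_v$, has mean square error $M^-(D)+o(1)$. By Lemmas 3 and 4 this exceeds the mean square error of $\pi_v$ by $o(1)$.

As $\hat\pi_v$ is a function of the graph and independent randomness, the excess equals $\mathbf E\|\hat\pi_v-\pi_v\|^2$. Finally $\mathbf E\|\pi_v-p\|^2\ge1-\|p\|^2-M^-(D)-o(1)$, which is bounded away from zero by Lemma 3. □

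## 4 A lower bound for all crawlers

Let $\theta=\theta_+$, $Q=\lfloor e^{(1-\epsilon)L(\theta)}\rfloor$ and $s=\lceil n^{\epsilon/2}\rceil$. We first replace the crawler by a dated one. The next lemma is proved in the Appendix.

**Lemma 5.** ***Whp** the following hold for every vertex $u$.*

*(i) If $\log^4n\le M\le d(u)$ and the $M$-th oldest edge into $u$ has tail $T$, then $d(u)$ is within a factor $1\pm M^{-1/5}$ of $M(n/T)^\eta$.*

*(ii) If $d(u)>Q^2$, then the first $Q$ back-links in the list of $u$ are among the $Q^2$ oldest edges into $u$.*

A dated crawler can simulate a crawler making $Q$ queries, as follows. It generates the random names itself. To produce a score, it reads the $M=\lceil s^{b_0/2}\rceil$ oldest in-edges. It uses the exact degree if there are fewer, and the estimate of Lemma 5(i) otherwise, and then applies its own random factor $1+\delta U_u$. To produce a list, it scores the tails of the $Q^2$ oldest in-edges and sorts them.

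Given the graph, each simulated score is within $O(M^{-1/5}/\delta)$ of the true score in total variation. Only $O(Q^3)=n^{o(1)}$ scores are needed, and $\delta\ge n^{-o(1)}$. So the simulation can be coupled to agree with the true crawl **whp**. It makes at most $s^{b_0}$ queries, of which at most $Q$ are OUT queries. By Lemma 2 we may run it on the forest.

We now give it more information. Call the root and the out-children of the tree of $v$ *anchors*. When an anchor of date greater than $s$ is met, we disclose its whole uncoloured in-tree, with real dates. The other trees, and everything below a core node, can be generated from the colours of the core nodes and independent randomness.

What remains is the following game. The crawler opens at most $Q$ slots, one at a time. Each reveals an anchor, together with its in-tree if its date exceeds $s$, or its colour if it is a core node. We condition on the date of the root, which is at least $n/\log n$ **whp**.

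The *load* of an anchor is the number of opened out-children in its subtree, itself included. An anchor at distance $h$ from the root becomes *heavy* when its load exceeds
$$Q_h=Q\theta^{2h}\log^2n .$$
At that moment we disclose its colour too. The root never becomes heavy.

An anchor is *light* if, just after it is opened, neither it nor any anchor above it is heavy. The root counts as light. Let $H$ be the largest $h$ with $Q_h\ge1$. Then $H=O(\sqrt{\log n})$, and light anchors have depth at most $H$.

**Lemma 6.** *Let $\mathcal L$ be the event that a light core node is opened. The final conditional distribution $\pi$ of $\sigma_v$ in the game satisfies $\mathbf E\|\pi-p\|^2\le o(1)+2\,\mathbf{Pr}(\mathcal L)$.*

This is an adaptive form of the cutset bound of [7].

**Proof.** Condition on the uncoloured tree and on all auxiliary randomness. The game is then a sequence of disclosures of colours, each at a node determined by the earlier ones. The conditional distribution of $\sigma_v$ is a martingale which starts at $p$.

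Given any disclosed colours, the colours along a path of undisclosed nodes form a Markov chain. The tail and head of each edge have a joint distribution of the form $f(a)P(a,c)g(c)$. So in either direction, the ratio of two rows of the transition matrix lies in $[l,l/\phi]$, for some $l\in[\phi,1]$. Their total variation distance is then at most
$$\frac{(1-l)(l-\phi)}{l(1-\phi)}\le\theta .$$
Hence the product of the forward and backward matrices has all its nontrivial eigenvalues at most $\theta^2$. Equivalently, conditional expectation across an edge multiplies variances by at most $\theta^2$.

It follows that disclosing a colour at depth $h$ gives a martingale increment of mean square norm at most $\theta^{2h}$. The increment is zero if the colour of the node or of an ancestor has already been disclosed.

At each depth $h\le H$ there are at most $Q/Q_h$ heavy anchors, since their subtrees are disjoint. There are at most $Q$ deeper ones. Thus
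$$\sum_{w\text{ heavy}}\theta^{2\,\mathrm{depth}(w)}\le\frac{H+2}{\log^2n}=o(1).$$
When a slot is opened, disclose the colours of newly heavy anchors first. A core node which is not light then adds nothing. Stop just before the colour of the first light core node is disclosed. The stopped martingale has mean square displacement $o(1)$, and the rest contributes at most $2\,\mathbf{Pr}(\mathcal L)$. □

**Lemma 7.** $\mathbf{Pr}(\mathcal L)=o(1)$.

**Proof.** Give an anchor of date $x$ the value $\max\{x,s\}^{\eta-1}$. Let $\Phi_h$ be the expected total value of the light anchors at depth $h$. Then $\Phi_0\le(n/\log n)^{\eta-1}$.

Whether a slot will yield a light anchor is known before it is opened. If the slot belongs to a node of date $y>s$, the new anchor has conditional expected value
$$y^{\eta-1}\big(1+(1-\eta)\log(y/s)\big)\le y^{\eta-1}\log n .$$

Every light anchor other than the root comes from a slot in the in-tree of another light anchor $w$. Let $w$ have date $x>s$ and depth $h$. The slots of $w$ itself have $\sum y^{\eta-1}\le mx^{\eta-1}$. At distance $j\ge1$ in its in-tree, at most $Q_h$ slots yield light anchors. However they are chosen, Hölder's inequality gives, for these slots,
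$$\sum y^{\eta-1}\le x^{\eta-1}\,Q_h^{(2\eta-1)/\eta}\,(mZ_j)^{(1-\eta)/\eta}.$$
The in-tree of $w$ is fresh when $w$ is opened. By (2) and Jensen's inequality, the last factor has conditional mean at most $(C\log n)^j$. Therefore, for $h'\le H$,
$$\Phi_{h'}\le(C\log n)\Phi_{h'-1}+\sum_{h\le h'-2}(C\log n)^{h'-h}\,Q_h^{(2\eta-1)/\eta}\,\Phi_h .$$

Expanding this recurrence gives at most $2^H$ products. In each product, the depths $h$ which contribute a power of $Q_h$ are at least two apart. As $Q_h$ is decreasing, these powers multiply to at most
$$\prod_{0\le2i\le H}Q_{2i}^{(2\eta-1)/\eta}=\exp\Big(\frac{2\eta-1}\eta\cdot\frac{\log^2Q_0}{8\log(1/\theta)}+O(\log Q_0)\Big)=n^{(1-\eta)(1-\epsilon)^2+o(1)}.$$
Also $(2C\log n)^H=n^{o(1)}$. A core node has value $s^{\eta-1}$, so by Markov's inequality
$$\mathbf{Pr}(\mathcal L)\le s^{1-\eta}\sum_{h\le H}\Phi_h\le n^{(1-\eta)(\epsilon/2-1+(1-\epsilon)^2)+o(1)}=o(1).\qquad\square$$

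By Lemmas 6 and 7, the risk in the game is $1-\|p\|^2-o(1)$. The couplings above show that the risk of the original crawler is at least this, less $o(1)$. That risk equals $1-\|p\|^2-\mathbf E\|\tilde\pi_v-p\|^2$, and Theorem 1(iii) follows. □

## 5 Appendix: Degrees, bridges and the tree approximation

**Urn representation.** We apply the construction of [2] to each colour. Condition on all the $\sigma_t$ and $h_e$. For $u>k$, let $w_u$ be the sum of $\alpha$ plus in-degree, after step $u$, over the older vertices of colour $\sigma_u$. This is determined by the conditioning.

An edge can find its head by going through the available vertices $u$ from youngest to oldest, choosing each time between "$u$" and "older than $u$". For each $u$ these choices are draws from a separate Pólya urn started at $(\alpha,w_u)$.

By de Finetti's theorem we may therefore proceed as follows. Take independent variables $\xi_u\sim\mathrm{Gamma}(\alpha)$ and $\xi'_u\sim\mathrm{Gamma}(w_u)$, and put $\beta_u=\xi_u/(\xi_u+\xi_u')$. For founders put $\beta_u=\xi_u=1$. Define
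$$\psi_u(t)=\beta_u\prod_{u<u'\le t,\ \sigma_{u'}=\sigma_u}(1-\beta_{u'}).$$
Call all these variables and colours the *environment*. Given the environment, the edges are independent, and an edge $e$ with tail $t$ goes to $u<t$ with probability $1\{h_e=\sigma_u\}\psi_u(t-1)$. The $\xi_u$ are independent of all colours.

**Estimates for the environment.** Put $A_c=(m+\alpha)p_c$. With probability $1-O(s^{-1/2})$, the following hold for all colours $c$ and all $t\ge u\ge s$.

(a) Up to time $t$ there are $p_ct+O(t^{2/3})$ vertices of colour $c$, and $mp_ct+O(t^{2/3})$ edges with $h_e=c$.

(b) $\xi_u\le\log^2u$ and $\beta_u=(1+O(u^{-1/4}))\,\xi_u/(A_{\sigma_u}u)$.

(c) $\prod_{u<u'\le t,\ \sigma_{u'}=c}(1-\beta_{u'})=(1+O(u^{-1/4}))(u/t)^{1-\eta}$.

Part (a) follows from Hoeffding's inequality and $pP=p$. It gives $w_u=A_{\sigma_u}u+O(u^{2/3})$, and (b) follows from the tails of the Gamma distribution.

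For (c), condition on the colours. The variables $-\log(1-\beta_{u'})$ are independent, with mean $\alpha/w_{u'}+O(u'^{-2})$ and variance $O(u'^{-2})$. By (a) and partial summation, the means over the range in (c) add up to $(1-\eta)\log(t/u)+O(u^{-1/3})$. By Kolmogorov's inequality, the centred partial sums from $2^i$ onwards exceed $2^{-i/4}$ in absolute value with probability $O(2^{-i/2})$. Summing over $2^i\ge s/2$ proves (c).

Almost surely (a)–(c) hold for some $s$. So there are numbers $a_u>0$ such that, for all $t\ge\max\{u,k\}$,
$$\psi_u(t)=\frac{a_ut^{\eta-1}}{A_{\sigma_u}}e^{O(t^{-1/4})},\qquad a_u=\xi_uu^{-\eta}e^{O(u^{-1/4})}. \tag{6}$$
Until the proof of Lemma 2 we condition on the environment, and implied constants may depend on it. A statement which holds **whp** for almost every environment holds **whp** unconditionally.

**Vertex degrees.** Let $\mu=a_uT^\eta$. By (a), (6) and partial summation, $d(u,T)$ has mean $a_u(T^\eta-u^\eta+O(T^{\eta-1/4}))$. Here $a_uu^\eta=O(\log^2n)$ and $\mu=O(T)$. By the Chernoff bound, **whp**, for all $u\le T\le n$,
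$$d(u,T)=\mu+O(\mu^{3/4}+\log^3n). \tag{7}$$
The same proof applies if we count only edges whose tail $t$ has $\xi_t\ge1$. The main term is then multiplied by the constant $\mathbf{Pr}(\xi\ge1)$.

**Proof of Lemma 5.** If the $M$-th oldest edge into $u$ has tail $T$, then (7) gives $a_uT^\eta=M(1+O(M^{-1/4}))$. Applying (7) again at time $n$ proves (i).

For (ii), let $T_1$ and $T_2$ be the tails of the $\lceil Q^{3/2}\rceil$-th and the $Q^2$-th oldest edges into $u$. Then $(T_2/T_1)^\eta\sim Q^{1/2}$. More than $Q$ edges into $u$ have a tail $t\le T_1$ with $\xi_t\ge1$. By (6) and (7), such tails have score at least $(n/T_1)^\eta/\log^4n$. Every $t\ge T_2$ has score $O((n/T_2)^\eta\log^3n)$, which is smaller. □

**Proof of Lemma 1.** By (6) and (7), any vertex $t$ with $z(t)\le2n/\log^{12}n$ satisfies
$$a_t\sim z(t)^{-\eta},\qquad t=O(z(t)\log^{2/\eta}n).$$
Part (i) follows from (7) with $T=\min\{n,Cy\log^{2/\eta}n\}$.

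For (ii), fix a small rational $\gamma>0$, and put
$$V^\pm(x)=\{t>k:\ (1\mp\gamma)x<t\xi_t^{-1/\eta}\le2(1\pm\gamma)x\}.$$
These sets depend only on the environment, and their least elements tend to infinity with $x$. By (6) and (7), **whp** $V^-(x)\subseteq V(x)\subseteq V^+(x)$ whenever $x_*\le x\le n/\log^{12}n$.

Almost surely, for all sufficiently large powers of two $x'$ and $y$,
$$S_1=\sum_{w\in V^\pm(x'),\ \sigma_w=c}\xi_ww^{-\eta}=(C_1+O(\gamma))\,p_c\,x'^{1-\eta},$$
$$S_2=\sum_{t\in V^\pm(y),\ h_{(t,1)}=a,\ h_{(t,2)}=c}t^{2\eta-2}=(C_2+O(\gamma))\,p_aK(a,c)\,y^{2\eta-1}.$$
The positive constants $C_1,C_2$ do not depend on the colours. To see this, note that both sums have independent terms. Their means have the stated form, because the $\xi_t$ are independent of the colours and $\mathbf{Pr}(h_{(t,1)}=a,h_{(t,2)}=c)=p_aK(a,c)$. Their relative variances are $O(1/x')$ and $O(y^{1-2\eta})$, so Chebyshev's inequality and the Borel–Cantelli lemma apply.

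Let $a=\sigma_u$ and $x'>1$. Count the bridges ending in colour $c$, with $V^\pm$ in place of $V$. Each of these two counts is a sum of independent indicators. Tails $t\le y/\log n$ contribute $o(y^{2\eta-1})$ to $S_2$. All later tails are younger than $u$ and than every member of $V^+(x')$, since $y\ge x\log^7n$. By (6), the mean of the count is
$$(1+o(1))\frac{a_uS_1S_2}{A_aA_c}=(C_3+O(\gamma))\,K(a,c)\,a_ux'^{1-\eta}y^{2\eta-1}.$$
By the definition of $y$, this is at least $c_1\log^7n$. The Chernoff bound gives concentration for all $u,x,x'$ at once. The true count lies between the two counts, and $\gamma$ is arbitrary.

If $x'=1$, replace $S_1$ by the number $a_c$ belonging to founder $c$. The means are then proportional to $K(a,c)a_c/p_c$, and $\mathrm{sc}(c)\sim a_cn^\eta$. □

**Proof of Lemma 2.** Let $q=s^{b_0}$ and $\zeta=s^{-(1-\eta)/2}$. Take $b_0$ so small that $q^3\zeta\log^4s\to0$. Note that $s^{-1/4}\le\zeta$. Fix the randomness of the crawler. Condition on a core in which (a) holds at time $s$ and every share is at most $\zeta$. By (6) such a core occurs **whp**.

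Consider a record of queries and answers with no clash, together with colours $\tau_u$ for the vertices met. Let $S$ be the set of vertices met outside the core, and let $F$ be the set of edges returned. Both have size $O(q)$. Put $r_u=\eta\xi_uu^{-\eta}$ for $u\in S$, and $r_u=mp_{\tau_u}\psi_u(s)s^{1-\eta}$ for $u\le s$.

Let $T_u$ be the tail last returned by NEXT$(u)$. Take $T_u=n$ if the edges into $u$ were exhausted, and $T_u=\max\{u,s\}$ if NEXT$(u)$ was never called. Put
$$\Lambda=\sum_ur_u\int_{\max\{u,s\}}^{T_u}y^{\eta-1}dy .$$
Call the run *regular* if $\xi_u\le\log^2s$ for all $u\in S$ and $\Lambda\le q\log^2s$. In a regular run all the intensities $r_uy^{\eta-1}$ are $O(\zeta)$.

On the forest, the run is regular and has no clash **whp**. Indeed, weights are fresh when nodes are met, and each NEXT query consumes at most an $\mathrm{Exp}(1)$ amount of Poisson intensity. While the weights are at most $\log^2s$, each answer has any specified number with probability $O(\zeta)$. So the probability of a clash is $O(q^2\zeta)+o(1)$.

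Define
$$Z=\prod_{u\in S}p_{\tau_u}\ \mathbf E\Big[1\{\text{regular}\}\,e^{-\Lambda}\prod_{(t\to u)\in F}\frac{P(\tau_t,\tau_u)\,r_ut^{\eta-1}}{mp_{\tau_u}}\Big],$$
where the $\xi_u$, $u\in S$, are independent Gamma$(\alpha)$ variables.

On the forest, the probability of a regular run with this record and these colours is at most $(1+o(1))Z$. Each new node contributes its own factor in $Z$ and the factor of its edge:

- An in-child $t$ of $u$ contributes the intensity $r_ut^{\eta-1}$, the factor $1/m$ for its slot, and $P^*(\tau_u,\tau_t)$.
- An out-child $u\in S$ of $t$ contributes $(1-\eta)u^{-\eta}t^{\eta-1}P(\tau_t,\tau_u)$, times the density $\xi_u/\alpha$ of Gamma$(\alpha+1)$ relative to Gamma$(\alpha)$. Here $(1-\eta)/\alpha=\eta/m$.
- A core node $u$ reached from $t$ contributes $(s/t)^{1-\eta}P(\tau_t,\tau_u)\psi_u(s)$.

The factor $e^{-\Lambda}$ accounts for the empty Poisson intervals. Rounding the dates changes the product by a factor $\exp(O(q\zeta\log^2s))$.

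In the graph, the record occurs if $F$ is present and, for each $u$ met, no other edge with tail in $(s,T_u]$ goes to $u$. Condition on the required values of $\sigma_u$ for $u\in S$ and of $h_e$ for $e\in F$. These have probability $\prod_Sp_{\tau_u}\prod_FP(\tau_t,\tau_u)$. Condition also on regular values of the $\xi_u$, $u\in S$.

Only $O(q)$ variables have been fixed. This changes the counts in (a) by $O(q)$, and the logarithm of the product in (c) by $O(q\log^2s/u)$. So the proof of (a)–(c) still applies. With conditional probability $1-o(1)$, for all $u$ met and all $t>\max\{u,s\}$,
$$\psi_u(t-1)=(1+O(s^{-1/4}))\frac{r_ut^{\eta-1}}{mp_{\tau_u}}.$$
Thus the edges of $F$ supply the product in $Z$, up to a factor $1+o(1)$.

Every other edge has probability $O(q\zeta)$ of going to a forbidden head. These probabilities add up to $(1+O(s^{-1/4}))Y$, where
$$Y=\sum_u\ \sum_{\substack{e\notin F\\ \max\{u,s\}<t_e\le T_u}}1\{h_e=\tau_u\}\frac{r_ut_e^{\eta-1}}{mp_{\tau_u}}.$$
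Grouped by tail, $Y$ is a sum of independent terms of size $O(q\zeta)$, and its mean is $\Lambda+O(q^2\zeta)$. By Chebyshev's inequality, $Y=\Lambda+o(1)$ with probability $1-o(1)$. The edges are independent given the environment, so all forbidden heads are avoided with probability $(1+o(1))e^{-\Lambda}$.

Hence the record and colours have probability at least $(1-o(1))Z$ in the graph, uniformly over records. Summing over records and colours shows that the two distributions have total variation distance $o(1)$. □
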